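# A short proof of strong convergence for the viscosity split proximal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Shehu, Cai and Iyiola for proximal split feasibility problems in real Hilbert spaces. The hypotheses are theirs: the two functions are proper, convex and lower semicontinuous, a solution exists, the viscosity weights tend to zero and have divergent sum, and the step sizes obey the Moudafi-Thakur rule. The algorithm then either stops at a solution or converges in norm to the solution selected by the contraction. Our proof follows one quantity, the squared distance to the limit minus a multiple of the current residual. It needs no preliminary bound on the iterates, no estimate of the distance between successive iterates, and no division into monotone and nonmonotone cases. We also show that the companion statement for prox-regular functions with summable proximal parameters is false as formulated.

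**MSC:** 47J25; 49J53; 65K10; 90C25

**Keywords:** proximal split feasibility problem; viscosity approximation; self-adaptive step size; strong convergence; Hilbert spaces

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$, and $I$ is the identity. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the *split feasibility problem* of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] solves it with a step size that depends on $\|A\|$. López *et al.* [3] replaced this by a step size computed from the current iterate.

Now let $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The *proximal split feasibility problem* is to find a point of

$$\Gamma:=\{x\in\operatorname{argmin}f:\ Ax\in\operatorname{argmin}g\}.\tag{1.1}$$

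Indicator functions give back the previous problem. Moudafi and Thakur [4] extended the step size of [3] to this setting and proved, when $\Gamma\neq\emptyset$ and under condition (c) of Theorem 3.1 below, weak convergence of

$$x_{n+1}=\operatorname{prox}_{\lambda\mu_nf}\bigl(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\bigr).\tag{1.2}$$

To obtain convergence in norm, Shehu, Cai and Iyiola [5] averaged (1.2) with a contraction, in the manner of Halpern [6] and Moudafi [7]. Their main result, Theorem 3.1 of [5], is our subject.

The proof in [5] bounds the iterates, separates two cases by the method of Maingé [8], shows in each case that successive iterates approach each other, and uses Xu's lemma [9]. The case distinction can be moved into a lemma on real sequences, as in Saejung and Yotkaew [10] and He and Yang [11], or into a general convergence theorem, as in Aoyama and Kohsaka [12]. It can also be avoided by including the descent term in the error term of the recursion. The shortest such argument that we know is that of Sulaver [13, Lemmas 2.1 and 2.2, Theorem 4.1], written for a different split iteration. To our recollection, a device of this kind already occurs in Yao *et al.* [14]. In $\mathbb R^n$, Barros *et al.* [15] obtain convergence of Halpern's method from a descent inequality alone.

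**Remark 1.1** The arguments of [5] and [13] face the same obstacle. One step of the iteration gains a multiple of the residual at $x_n$, but incurs an error term evaluated at $x_{n+1}$. To compare the two, one bounds the iterates and then proves, through a chain of displacement estimates, that $x_{n+1}-x_n\to0$ along suitable indices.

**Question** Can both of these stages be omitted?

We show that they can. We subtract half of the guaranteed gain at $x_n$ from the squared distance between $x_n$ and the limit. In the recursion for this quantity, the gain and the error are evaluated at the *same* point, so no displacement has to be estimated. We also keep a negative quadratic term in the error, which confines to a fixed ball the only iterates that need attention.

The descent estimate in our proof comes from [3–5], and the final argument by contradiction is of the kind used in [13, Lemma 2.2]. Our contribution is the recursion (3.7), which lets that argument be applied directly.

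## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and use the following textbook facts [16].

- Bounded sequences in a Hilbert space have weakly convergent subsequences, and weakly convergent sequences are bounded. Bounded linear operators preserve weak convergence.
- A proper convex lower semicontinuous function $\varphi$ is weakly lower semicontinuous. For $t>0$, the point $p=\operatorname{prox}_{t\varphi}x$ is the unique minimizer of $\varphi+\frac1{2t}\|\cdot-x\|^2$, and $(x-p)/t\in\partial\varphi(p)$.
- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. A point $p\in K$ equals $P_Kx$ exactly when $\langle x-p,y-p\rangle\le0$ for all $y\in K$.

The next lemma is also standard. We include its proof.

**Lemma 2.1** *Let $\varphi$ be a proper convex lower semicontinuous function on a real Hilbert space, with a minimizer $m$.*

(i) *If $t>0$ and $p=\operatorname{prox}_{t\varphi}x$, then $\|x-p\|^2\le\langle x-p,x-m\rangle$ and $\|p-m\|\le\|x-m\|$.*

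(ii) *If $w_k\rightharpoonup w$, $\inf_k t_k>0$ and $\|w_k-\operatorname{prox}_{t_k\varphi}w_k\|\to0$, then $w$ minimizes $\varphi$.*

*Proof* The subgradient inequality at $p$ gives

$$0\le t\bigl(\varphi(p)-\varphi(m)\bigr)\le\langle x-p,p-m\rangle.\tag{2.1}$$

Adding $\|x-p\|^2$ gives the first part of (i). Adding $\|p-m\|^2$ and using the Cauchy-Schwarz inequality gives the second. In (ii), the points $p_k=\operatorname{prox}_{t_k\varphi}w_k$ converge weakly to $w$, so (2.1) yields $\varphi(p_k)\to\varphi(m)$. Hence $\varphi(w)\le\varphi(m)$. □

## 3 Strong convergence for the convex problem

Fix $\lambda>0$, a sequence $\{\alpha_n\}\subset[0,1]$, and a contraction $r:H_1\to H_1$ with constant $\alpha\in(0,1)$. For an iterate $x_n$ and a step size $\mu_n>0$, put

$$h_n=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax_n\|^2,\qquad l_n=\tfrac12\|(I-\operatorname{prox}_{\lambda\mu_nf})x_n\|^2,\qquad e_n=h_n+l_n,$$

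$$u_n=A^*(I-\operatorname{prox}_{\lambda g})Ax_n,\qquad\theta_n^2=\|u_n\|^2+2l_n.$$

In [5], the vectors $u_n$ and $(I-\operatorname{prox}_{\lambda\mu_nf})x_n$ are denoted by $\nabla h(x_n)$ and $\nabla l(x_n)$. No differentiability is needed here.

**Viscosity split proximal algorithm** ([5]) Choose $x_1\in H_1$. If $\theta_n=0$, stop. Otherwise, with $\mu_n=\rho_ne_n/\theta_n^2$ and $0<\rho_n<4$, set

$$\begin{cases}y_n=x_n-\mu_nu_n,\\ z_n=\operatorname{prox}_{\lambda\mu_nf}y_n,\\ x_{n+1}=\alpha_nr(x_n)+(1-\alpha_n)z_n.\end{cases}\tag{3.1}$$

As in [5], the rule for $\mu_n$ is implicit, since $l_n$ involves $\mu_n$. The theorem applies to any sequences satisfying these relations.

**Theorem 3.1** *Let $f$ and $g$ be proper, convex and lower semicontinuous, with $\Gamma\ne\emptyset$. Suppose that*

(a) $\alpha_n\to0$;

(b) $\sum_{n=1}^\infty\alpha_n=\infty$;

(c) *for some $\epsilon>0$, we have $\epsilon\le\rho_n\le\dfrac{4h_n}{h_n+l_n}-\epsilon$ at every step taken.*

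*If the algorithm stops, its last iterate belongs to $\Gamma$. Otherwise $\{x_n\}$ converges strongly to the unique solution of the variational inequality*

$$x^*\in\Gamma,\qquad\langle(I-r)x^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Gamma,\tag{3.2}$$

*that is, to the unique fixed point of $P_\Gamma r$.*

*Proof* The set $\Gamma$ is closed and convex, and (3.2) says that $x^*=P_\Gamma r(x^*)$. Banach's contraction principle gives exactly one such point. By Lemma 2.1(i), applied to $g$ and its minimizer $Ax^*$,

$$\langle u_n,x_n-x^*\rangle\ge2h_n.\tag{3.3}$$

If $\theta_n=0$, then $l_n=0$ and, by (3.3), $h_n=0$. Lemma 2.1(ii) for constant sequences then gives $x_n\in\Gamma$. From now on the algorithm does not stop, and we write

$$a_n=\|x_n-x^*\|^2,\quad v=r(x^*)-x^*,\quad\kappa=1-\alpha,\quad L=\max\{1,\|A\|^2\},\quad c=\frac{\epsilon^2}{4L}.$$

*Step 1: descent.* Since $\theta_n^2\le2Le_n$, condition (c) gives

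$$\mu_n\ge\frac{\epsilon}{2L}\qquad\text{and}\qquad\mu_n\|u_n\|^2\le\rho_ne_n\le4h_n-\epsilon e_n.\tag{3.4}$$

By Lemma 2.1(i) for $f$, followed by (3.3) and (3.4),

$$\|z_n-x^*\|^2\le\|y_n-x^*\|^2\le a_n-\mu_n\bigl(4h_n-\mu_n\|u_n\|^2\bigr)\le a_n-2ce_n.\tag{3.5}$$

Define

$$V_n:=a_n-ce_n.\tag{3.6}$$

By (3.5) we have $2ce_n\le a_n$, so $a_n\le2V_n$. It therefore suffices to show that $\limsup V_n\le0$.

*Step 2: the recursion.* Let $n$ be so large that $\alpha_n\le\frac12$. Take the inner product of

$$x_{n+1}-x^*=\alpha_n\bigl(r(x_n)-r(x^*)\bigr)+(1-\alpha_n)(z_n-x^*)+\alpha_nv$$

with $2(x_{n+1}-x^*)$. The Cauchy-Schwarz inequality, $2st\le s^2+t^2$ and (3.5) give

$$\begin{aligned}2a_{n+1}&\le\alpha\alpha_n(a_n+a_{n+1})+(1-\alpha_n)(a_n-2ce_n+a_{n+1})+2\alpha_n\langle v,x_{n+1}-x^*\rangle\\&\le(1-\kappa\alpha_n)(V_n+a_{n+1})+2\alpha_n\langle v,x_{n+1}-x^*\rangle.\end{aligned}$$

The second line uses $\alpha\alpha_n+1-\alpha_n=1-\kappa\alpha_n\le2(1-\alpha_n)$. Subtracting $a_{n+1}+ce_{n+1}$, we obtain

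$$V_{n+1}\le(1-\kappa\alpha_n)V_n+\alpha_n\sigma_{n+1}-ce_{n+1},\qquad\sigma_n:=2\langle v,x_n-x^*\rangle-\kappa\|x_n-x^*\|^2.\tag{3.7}$$

Note that $\sigma_n\le\|v\|^2/\kappa$ for every $n$, and that $\sigma_n>0$ forces $\|x_n-x^*\|<2\|v\|/\kappa$.

*Step 3: passage to the limit.* Fix $\delta>0$. We claim that

$$\alpha_n\sigma_{n+1}-ce_{n+1}\le\kappa\delta\alpha_n\quad\text{for all large }n.\tag{3.8}$$

At an index where this inequality fails, $\sigma_{n+1}>\kappa\delta$ and $ce_{n+1}\le\alpha_n\|v\|^2/\kappa$. Suppose there are infinitely many such indices. Along them, $x_{n+1}$ is bounded and $e_{n+1}\to0$ by (a). Along a further subsequence, $x_{n+1}\rightharpoonup w$ and $Ax_{n+1}\rightharpoonup Aw$.

Apply Lemma 2.1(ii) to $f$, whose parameters $\lambda\mu_{n+1}$ are bounded away from zero by (3.4), and to $g$. This gives $w\in\Gamma$. But $\sigma_{n+1}>\kappa\delta$ implies $2\langle v,w-x^*\rangle\ge\kappa\delta>0$, contrary to (3.2). The claim follows.

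By (3.7) and (3.8), for all large $n$,

$$V_{n+1}-\delta\le(1-\kappa\alpha_n)(V_n-\delta).$$

The factors $1-\kappa\alpha_n$ are positive, and by (b) the product of any tail of them is zero. Thus $\limsup V_n\le\delta$. Since $\delta$ is arbitrary, $x_n\to x^*$. □

A constant contraction gives the anchored form of the result, which is Corollary 3.2 of [5].

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, let $r(x)=u$ for all $x$, where $u\in H_1$ is fixed. If the algorithm does not stop, then $\{x_n\}$ converges strongly to $P_\Gamma u$.*

**Remark 3.3** After Step 1, the point $z_n$ enters only through the scalar inequality (3.5). None of the differences $y_n-x_n$, $z_n-y_n$, $x_{n+1}-z_n$ or $x_{n+1}-x_n$ is estimated, and boundedness of $\{x_n\}$ is a consequence of the proof. To adapt [13] to (3.1), one would still need Step 1, Lemma 2.1, and counterparts of Steps 2 and 3, together with an induction for boundedness and these displacement estimates. Definition (3.6) and the quadratic term in $\sigma_n$ replace that additional work.

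In [5], the estimate of $y_n-x_n$ is derived from the assertion $\mu_n\to0$, which (3.4) rules out. The proof above does not depend on that step.

**Remark 3.4** The same proof covers two variants of the algorithm.

(i) One may compute $l_n$ with $\operatorname{prox}_{\lambda f}$ in place of $\operatorname{prox}_{\lambda\mu_nf}$, which makes the step size explicit. In Step 3, Lemma 2.1(ii) is then applied to $f$ with parameter $\lambda$.

(ii) A point at which the algorithm stops need not be $x^*$, as any $x_1\in\Gamma\setminus\{x^*\}$ shows. One may instead continue with $y_n=z_n=x_n$ whenever $\theta_n=0$. At such an index $e_n=0$ and the value of $\mu_n>0$ is immaterial, so (3.4) and (3.5) remain valid. The resulting sequence converges strongly to $x^*$ whether or not $\theta_n$ ever vanishes.

## 4 On the nonconvex problem

Theorem 4.4 of [5] concerns a prox-regular function $g$ and a surjective operator $A$. It replaces $\operatorname{prox}_{\lambda g}$ by $\operatorname{prox}_{\lambda_ng}$, where $\sum_n\lambda_n<\infty$. Under (a)–(c), it asserts that an iteration started near a solution converges strongly to a minimizer of $f$ whose image under $A$ is a critical point of $g$. That statement lies outside Theorem 3.1, and it fails even for a convex quadratic $g$.

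**Example 4.1** Take $H_1=H_2=\mathbb R$, $A=I$, $f=0$, $g(x)=\frac12(x-1)^2$ and $r=0$. The function $g$ is prox-bounded and prox-regular, and the only solution is $1$. Let $\alpha_n=1/(n+1)$, $\lambda_n=2^{-n}$ and $\rho_n=2$.

Whenever $x_n\ne1$, we have $l_n=0$ and $\theta_n^2=2h_n>0$. Hence $\mu_n=1$, condition (c) holds with $\epsilon=1$, and

$$x_{n+1}=\frac n{n+1}\cdot\frac{x_n+2^{-n}}{1+2^{-n}}.$$

Choose $x_1\in(0,1)$, as close to $1$ as desired. All iterates lie in $(0,1)$, so the algorithm never stops. Moreover, $(n+1)x_{n+1}\le nx_n+n2^{-n}$. Summing gives $x_n\le3/n$, so $x_n\to0$, which is not a solution.
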